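\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bT}{\bar{\mathsf{T}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\title{Gradient Boosting as a Gradient Flow\\ for Nonsmooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
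\maketitle

\begin{abstract}
Dagdoug, Dombry and Duchamps proved that gradient boosting with softmax trees, in the limit of a vanishing learning rate, is the unique solution of a gradient flow on a Hilbert manifold. Their theorem requires a loss with a bounded and regular second derivative. We determine how much smoothness is needed. For every depth and every data distribution, it suffices that the conditional mean of the first derivative of the loss has an Osgood modulus of continuity. This covers the Huber loss and population quantile regression. Among symmetric regression losses whose derivative is concave on the positive half-line, the condition is also necessary. When it fails, as for $|y-z|^q$ with $1\le q<2$, trees of any depth $d\ge2$ can produce several flows and no deterministic limit. Stumps behave differently: on every finite sample, the flow exists and is unique for every convex loss that is bounded below, differentiable or not. The same holds at every depth when the softmax parameter is small.
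\end{abstract}

\tableofcontents

\section{Introduction}

Gradient boosting \citep{F01} owes much of its popularity to the freedom it leaves in the choice of the loss. The same algorithm performs least squares regression, classification, robust regression and quantile regression. For the last two tasks, the usual losses are not twice differentiable.

The continuous-time theory of the algorithm has so far been confined to smooth losses. \citet{DD24a} constructed its limit for a vanishing learning rate, called \emph{infinitesimal gradient boosting}, and left the absolute, quantile and Huber losses to further research. \citet{DDD25} then identified the limit with a gradient flow, again for smooth losses. This paper extends their theorem and locates the point at which it stops being true.

\subsection{Gradient boosting as a gradient flow}

Let $\P$ be an empirical or population distribution on $[0,1]^p\times\R$, and let $R(F)=\P[\ell(F(x),y)]$ be the risk for a convex loss $\ell$. A randomized tree fitted to the residual $r_F$ of a predictor $F$ has a mean $\bT(r_F)$. It also defines a kernel, and hence a reproducing kernel Hilbert space (RKHS) $\HH_{r_F}$. These spaces contain the same functions, so their inner products form a Riemannian metric. The main theorem of \citet[Section~3.4]{DDD25} states that infinitesimal gradient boosting is the unique solution of
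\begin{equation}\label{eq:smooth-flow}
\frac{\rmd F_t}{\rmd t}=\bT(r_{F_t})=-\nabla R(F_t),
\end{equation}
where the gradient refers to this metric. It assumes that $\ell$ is $C^2$ in its first argument, that $\partial_1^2\ell$ is bounded, and that $\partial_1\ell$ is uniformly differentiable.

For a fixed inner product, convexity alone makes a gradient flow well posed \citep{B73}. Here the metric is a function of the residual, so it inherits the irregularity of $\partial_1\ell$. Whether convexity can compensate for this turns out to depend on the depth of the trees.

\subsection{Contributions}

\begin{itemize}[label=--]
\item \textbf{A sufficient condition at every depth.} Existence, uniqueness and convergence of the algorithm hold under an Osgood condition on $z\mapsto\E[\partial_1\ell(z,Y)\mid X=x]$ (Theorem~\ref{thm:osgood}). For Lipschitz losses, such as the quantile loss, the algorithm run on a sample converges to the population flow with no relation between the sample size and the learning rate (Theorem~\ref{thm:sample}).

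\item \textbf{Necessity from depth two on.} Let $\ell(z,y)=\rho(y-z)$, with $\rho$ even and convex and $\rho'$ concave on $(0,\infty)$. The gradient flow theorem holds for all samples and all tree parameters if and only if $\int_0^1\rmd s/\rho'(s)=\infty$ (Theorem~\ref{thm:sharp}). Counterexamples exist at every depth $d\ge2$.

\item \textbf{All convex losses for stumps.} On a finite sample, the flow with stumps is well posed for every convex loss that is bounded below. So is the flow at any depth for a small softmax parameter (Theorem~\ref{thm:convex}). The algorithm converges to the flow if the loss is differentiable, and after a vanishing smoothing otherwise.
\end{itemize}

\subsection{Related works}

The closest work is \citet{DDD25}. We use its model, in which a leaf carries the mean pseudo-residual; \citet{DD24a,DD24b} use a Newton step instead. A law of large numbers is proved in \citet{DD24b}, and a functional central limit theorem in the RKHS framework in \citet{DD26}. All four papers assume a twice differentiable loss. Nonsmooth boosting has been studied as an optimization method by \citet{GB11} and \citet{FBS18}, who modify the algorithm in order to minimize the risk. Our question concerns the trajectory.

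For stumps, the flow is a doubly nonlinear equation in the sense of \citet{CV90}, and our existence proof uses the monotonicity method of that literature. Uniqueness is not expected for such equations in general; see \citet{SSS07}. We obtain it from a Lyapunov function attached to a hyperplane arrangement. This is related to the norms used for polyhedral Skorokhod problems \citep{DI91,KV01}, and to the bound of \citet{GT19} on the length of orbits of relaxed projections. The comparison argument for Theorem~\ref{thm:osgood} is that of \citet{O98}. The selection of solutions of an ill-posed equation by small noise, which appears in Theorem~\ref{thm:sharp}, goes back to \citet{BB82}.

\subsection{Outline}

Section~\ref{sec:framework} defines the flow for a general convex loss. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses examples and limitations. The proofs are in Sections~\ref{sec:proofs1} and~\ref{sec:proofs2}, except for a geometric lemma proved in the Appendix.

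\subsection{Notation}

We write $\P[f]=\int f\,\rmd\P$, and $\P(A)$ for the mass of $A\subset[0,1]^p$ under the first marginal. The space $L^2$ refers to this marginal and has norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The empirical distribution of $(X_i,Y_i)_{1\le i\le n}$ is $\P_n$. We set $0/0=0$ and $\sgn(0)=0$. Probabilities concerning the algorithm are denoted by $\mathbb P$.

\section{The RKHS and the flow associated with a residual}\label{sec:framework}

\subsection{Softmax forests and their kernels}

Fix a depth $d\ge1$, a number of proposals $K\ge1$ and a parameter $\beta\ge0$. A split $\zeta=(j,u)\in\{1,\dots,p\}\times(0,1)$ divides a hyperrectangle $A$, whose $j$th side has endpoints $a<b$, into $A_0=A\cap\{x^j<a+u(b-a)\}$ and $A_1=A\setminus A_0$. Its score for $r\in L^2$ is
\[
\Delta_r(\zeta;A)=\frac{\P[r\1_{A_0}]^2}{\P(A_0)}+\frac{\P[r\1_{A_1}]^2}{\P(A_1)}.
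\]
At each of its $m=2^d-1$ internal nodes, a softmax tree draws $K$ independent uniform splits and selects one with probability proportional to $e^{\beta\Delta_r}$. Let $\xi=(\zeta_v)_v$ be the family of selected splits, $A_v^\xi$ the cell at node $v$, $\pi(\xi)$ the set of leaves, and $Q_r$ the law of $\xi$. Under $Q_0$ the splits are independent and uniform. By \citet[Proposition~2.1]{DD24a}, $Q_r$ has density
\begin{equation}\label{eq:density}
q_r(\xi)=\int\prod_v\frac{K\exp(\beta\Delta_r(\zeta_v^1;A_v^\xi))}{\sum_{k=1}^K\exp(\beta\Delta_r(\zeta_v^k;A_v^\xi))}\,Q_0(\rmd\xi^2)\cdots Q_0(\rmd\xi^K)
\end{equation}
with respect to $Q_0$, where $\xi^k=(\zeta_v^k)_v$ and $\xi^1=\xi$. The tree and the forest fitted to $r$ are
\[
\T_\xi r=\sum_{A\in\pi(\xi)}\frac{\P[r\1_A]}{\P(A)}\1_A,\qquad \bT(r)=\int\T_\xi r\;Q_r(\rmd\xi).
\]
On $L^2$, the operator $\T_\xi$ is an orthogonal projection.

Put $\alpha(A)=\P(A)^{-1/2}$ if $\P(A)>0$ and $\alpha(A)=1$ otherwise. The forest kernel is
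\[
k_r(z,z')=\int\sum_{A\in\pi(\xi)}\alpha(A)^2\1_A(z)\1_A(z')\,Q_r(\rmd\xi).
\]
The set $D=\{z:k_0(z,z)<\infty\}$ has probability one, because $\P[k_0(x,x)]\le2^d$. It is the whole cube when $\P=\P_n$. Let $\HH_r$ be the RKHS of $k_r$ on $D$, and $\HH=\HH_0$. The next lemma restates properties from \citet{DDD25} in terms of $r$, so that the loss plays no role.

\begin{lemma}\label{lem:rkhs}
Let $r,s\in L^2$ and $\eta=2m\beta\|r-s\|(\|r\|+\|s\|)$.
\begin{enumerate}[i)]
\item We have $0<q_r\le K^m$ and $q_r\le e^\eta q_s$.
\item The spaces $\HH_r$ and $\HH$ are equal as sets and contain the constants. For $G\in\HH$, we have $\|G\|\le\|G\|_{\HH_r}$ and $\|G\|^2_{\HH_s}\le e^\eta\|G\|^2_{\HH_r}$.
\item The map $\bT:L^2\to\HH$ is Lipschitz on bounded sets, and
\begin{equation}\label{eq:riesz}
\langle\bT(r),G\rangle_{\HH_r}=\langle r,G\rangle,\qquad G\in\HH.
\end{equation}
\end{enumerate}
\end{lemma}

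\subsection{The gradient flow of a convex risk}

Let $\ell:\R^2\to\R$ be measurable and convex in its first argument, and let $\partial_1\ell$ be a measurable choice of subderivative. We always assume either that $\P=\P_n$, or that
\begin{equation}\label{A1}
\P[|\ell(0,y)|]<\infty,\qquad|\partial_1\ell(z,y)|\le b(y)+C|z|\quad\text{with }\P[b^2]<\infty.\tag{$A_1$}
\end{equation}
Then $R$ is convex on $L^2$ and Lipschitz on bounded sets. The set of residuals at $F$ is
\[
\RR(F)=\{r\in L^2:\ R(G)\ge R(F)-\langle r,G-F\rangle\text{ for all }G\in L^2\}.
\]
It contains $r_F(x)=\psi(x,F(x))$, where $\psi(x,z)=-\E[\partial_1\ell(z,Y)\mid X=x]$ for $(X,Y)\sim\P$.

Gradient boosting with learning rate $\lambda>0$ starts from $\hat F_0^\lambda=F_0\in\HH$ and iterates
\begin{equation}\label{eq:boosting}
\hat F^\lambda_{k+1}=\hat F^\lambda_k+\lambda\,\T_{\xi_{k+1}}r_k,\qquad r_k=r_{\hat F_k^\lambda},
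\end{equation}
where $\xi_{k+1}$ has law $Q_{r_k}$ given the past. The usual choice of $F_0$ is an \emph{optimal constant}, that is, a minimizer of $R$ among constant functions.

\begin{definition}\label{def:flow}
A \emph{solution of the gradient flow} is a path in $\HH$ such that
\begin{equation}\label{eq:flow}
F_t=F_0+\int_0^t\bT(r_s)\,\rmd s,\qquad r_t\in\RR(F_t)\ \text{ for almost every }t,
\end{equation}
where $t\mapsto r_t\in L^2$ is measurable and locally bounded. We say that gradient boosting \emph{converges} to $(F_t)$ if, for all $T>0$ and $z\in D$,
\[
\sup_{t\le T}\Big(\|\hat F^\lambda_{\lfloor t/\lambda\rfloor}-F_t\|+|\hat F^\lambda_{\lfloor t/\lambda\rfloor}(z)-F_t(z)|\Big)\longrightarrow0\quad\text{in probability as }\lambda\to0.
\]
\end{definition}

By \eqref{eq:riesz}, $-\bT(r_t)$ is a subgradient of $R$ at $F_t$ for the inner product of $\HH_{r_t}$. If $R$ is differentiable on $L^2$, then $\RR(F)=\{r_F\}$ and \eqref{eq:flow} is exactly \eqref{eq:smooth-flow}.

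\begin{lemma}\label{lem:basic}~
\begin{enumerate}[i)]
\item If $t\mapsto F_t$ is Lipschitz in $L^2$, then for almost every $t$,
\begin{equation}\label{eq:chain}
\frac{\rmd}{\rmd t}R(F_t)=-\langle s,F_t'\rangle\quad\text{for all }s\in\RR(F_t).
\end{equation}
In particular, every solution satisfies $R(F_t)+\int_0^t\|F_s'\|^2_{\HH_{r_s}}\rmd s=R(F_0)$.
\item If $\P=\P_n$ and each $\ell(\cdot,Y_i)$ is bounded below, then
\begin{equation}\label{eq:B0}
B_0:=\sup\{\|r\|:\ r\in\RR(F),\ R(F)\le R(F_0)\}<\infty.
\end{equation}
Every solution then satisfies $\|F_t'\|\le\|r_t\|\le B_0$ almost everywhere.
\item If $\P=\P_n$, convergence of gradient boosting to a solution implies uniform convergence on $[0,T]\times[0,1]^p$, in probability.
\end{enumerate}
\end{lemma}

\section{Well-posedness of the gradient flow}\label{sec:results}

\subsection{A sufficient condition at every depth}

Our regularity assumption is that, for almost every $x$ and all $z,z'$,
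\begin{equation}\label{A2}
|\psi(x,z)-\psi(x,z')|\le\omega(|z-z'|),\qquad\int_0^1\frac{\rmd s}{\omega(s)}=\infty,\tag{$A_2$}
\end{equation}
where $\omega$ is continuous, concave and nondecreasing, and vanishes exactly at $0$. The hypotheses of \citet{DDD25} imply \eqref{A1} and \eqref{A2} with a linear $\omega$.

\begin{theorem}\label{thm:osgood}
Assume \eqref{A1} and \eqref{A2}, and let $d,K,\beta$ be arbitrary. Then $R$ is continuously differentiable on $L^2$, and the metric $F\mapsto\langle\cdot,\cdot\rangle_{\HH_{r_F}}$ is continuous. For every $F_0\in\HH$, the gradient flow has a unique solution. This solution belongs to $C^1([0,\infty),\HH)$, and gradient boosting converges to it.
\end{theorem}

\begin{remark}\label{rk:local}
If $\P=\P_n$ and each $\ell(\cdot,Y_i)$ is bounded below, then \eqref{A1} can be dropped, and \eqref{A2} is needed only on bounded intervals. To see this, fix $T$ and extend the loss by its tangents outside an interval so large that $R$ is unchanged on $\{\|F-F_0\|\le B_0T+1\}$. The theorem applies to the modified loss. By Lemma~\ref{lem:basic}, a solution for either loss stays within distance $B_0T$ of $F_0$ up to time $T$, so the two flows agree. The two algorithms agree until they leave the larger ball.
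\end{remark}

For the quantile loss, \eqref{A2} typically holds for the population but fails for every sample. The algorithm run on the sample still follows the population flow.

\begin{theorem}\label{thm:sample}
Assume that $|\partial_1\ell|\le L$ and that $\P$ satisfies \eqref{A1} and \eqref{A2}. Let $(\hat F^n_k)_k$ be gradient boosting run on an i.i.d.\ sample of size $n$ from $\P$, with any learning rate $\lambda_n\to0$. Suppose it starts from a constant $c_n$ that converges in probability to $c\in\R$. Then, for all $T>0$,
\[
\sup_{t\le T}\|\hat F^n_{\lfloor t/\lambda_n\rfloor}-F_t\|_{L^2(\P)}\longrightarrow0\quad\text{in probability},
\]
where $(F_t)$ is the gradient flow for $\P$ started from $c$.
\end{theorem}

\subsection{Necessity of the Osgood condition}

Consider a loss $\ell(z,y)=\rho(y-z)$, where $\rho$ is even, convex and nonconstant, and has a concave derivative $g$ on $(0,\infty)$. Extend $g$ to an odd function on $\R$, and take $\partial_1\ell(z,y)=-g(y-z)$. This class contains the Huber loss and the losses $|y-z|^q$ for $1\le q\le2$.

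\begin{theorem}\label{thm:sharp}
For such a loss, with $F_0$ an optimal constant, the following are equivalent:
\begin{enumerate}[(a)]
\item $\int_0^1\rmd s/g(s)=\infty$;
\item for all $p,d,K,\beta$ and every finite sample, the gradient flow has exactly one solution on each interval $[0,T]$;
\item for all $p,d,K,\beta$ and every finite sample, gradient boosting converges to a deterministic path.
\end{enumerate}
More precisely, for all $d\ge2$ and $K\ge2$ there exist $p$ and $\beta_0>0$ with the following property. Suppose that (a) fails, that $\beta>0$ and that $\beta\sup g^2>\beta_0$. Then there are $T,\eps>0$ and a sample with five distinct covariate vectors, including the origin $o$, whose only optimal constant is $0$ and for which:
\begin{enumerate}[i)]
\item the gradient flow started from $0$ has more than one solution on $[0,T]$;
\item both $\mathbb P(\hat F^\lambda_{\lfloor T/\lambda\rfloor}(o)\ge\eps)$ and $\mathbb P(\hat F^\lambda_{\lfloor T/\lambda\rfloor}(o)\le-\eps)$ tend to $1/2$ as $\lambda\to0$.
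\end{enumerate}
\end{theorem}

For $|y-z|^q$ with $1<q<2$, the function $g$ is unbounded. The failure then occurs for every $\beta>0$, although the loss is strictly convex and continuously differentiable.

\subsection{Arbitrary convex losses}

The counterexample uses both $d\ge2$ and a lower bound on $\beta$ relative to the size of the residuals. Without either feature, convexity suffices.

Call a family of losses $(\ell^\lambda)_{\lambda>0}$ an \emph{admissible smoothing} of $\ell$ if, for each $i$, the functions $\ell^\lambda(\cdot,Y_i)$ are convex and differentiable, converge pointwise to $\ell(\cdot,Y_i)$ as $\lambda\to0$, and satisfy, for every $b>0$,
\begin{equation}\label{eq:smoothing}
\sup\big\{|\partial_1\ell^\lambda(z,Y_i)-\partial_1\ell^\lambda(z',Y_i)|:\ |z|,|z'|\le b,\ |z-z'|\le b\lambda\big\}\longrightarrow0.
\end{equation}
If $\ell$ is differentiable in $z$, then $\ell^\lambda=\ell$ is admissible, since the derivative of a differentiable convex function is continuous. For any $\ell$, the Moreau envelope $\inf_u\{\ell(u,y)+(z-u)^2/(2\delta)\}$ has a $\delta^{-1}$-Lipschitz derivative. It is therefore admissible when $\delta\to0$ and $\lambda/\delta\to0$.

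\begin{theorem}\label{thm:convex}
Let $\P=\P_n$, let each $\ell(\cdot,Y_i)$ be convex and bounded below, and let $F_0\in\HH$. There is a constant $c_*>0$, depending only on $X_1,\dots,X_n$, $d$ and $K$, such that the following holds whenever
\[
d=1\qquad\text{or}\qquad\beta B_0^2<c_*,
\]
with $B_0$ given by \eqref{eq:B0}.
\begin{enumerate}[i)]
\item The gradient flow has a unique solution, defined for all $t\ge0$.
\item Gradient boosting run with any admissible smoothing of $\ell$ converges to this solution. In particular, gradient boosting itself converges if $\ell$ is differentiable in $z$.
\end{enumerate}
\end{theorem}

Stumps are special because their forest is the gradient of a convex function of the residual, namely
\begin{equation}\label{eq:Psi}
\Psi(r)=\frac1{2\beta}\int\log\Big(\sum_{k=1}^Ke^{\beta\|\T_{\xi^k}r\|^2}\Big)Q_0(\rmd\xi^1)\cdots Q_0(\rmd\xi^K),\qquad\beta>0.
\end{equation}
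The proof shows that $r_t$ minimizes $\Psi$ over $\RR(F_t)$ for almost every $t$, and that all minimizers give the same law of the tree. So the metric remains a function of $F_t$, even where the loss has a kink.

\section{Illustration and discussion}\label{sec:discussion}

The Huber, expectile and squared hinge losses have Lipschitz derivatives but are not $C^2$. Theorem~\ref{thm:osgood} applies to them at every depth under \eqref{A1}. Remark~\ref{rk:local} adds the exponential and Poisson losses on finite samples. The choice $g(s)=s\log(e/s)$ for $s\le1$, and $g(s)=1$ afterwards, gives an admissible loss whose derivative is not Lipschitz.

For the quantile loss of level $\tau$, one can take $\psi(x,z)=\tau-\P(Y\le z\mid X=x)$. Theorems~\ref{thm:osgood} and~\ref{thm:sample} therefore apply if $Y$ is integrable and has uniformly bounded conditional densities. On a finite sample, Theorem~\ref{thm:convex} covers the quantile and hinge losses, and shows that the limit does not depend on the admissible smoothing. Some smoothing is needed, as the next example shows.

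\begin{example}
Take $p=d=1$, $K=2$, $\beta>0$, the absolute loss, the observations $(0,0)$ and $(1/2,1)$, and $F_0=0$. For the residual $(u,1)$, the stump separates the two points with probability
\[
\theta(u)=\tfrac14+\tfrac12\big(1+e^{-\beta(1-u)^2/4}\big)^{-1}.
\]
The two values of the forest add up to $1+u$. The first is $\theta u+(1-\theta)(1+u)/2$, which vanishes at some $u_*\in(-1,0)$. For $t\le1$, the flow is thus $F_t(0)=0$ and $F_t(1/2)=2t\theta(u_*)/(1+\theta(u_*))$.

Now run \eqref{eq:boosting} with residuals $\sgn(y-z)$. The value at $0$ moves to $\lambda/2$ after a geometric time. From there it jumps to $-\lambda/2$ with probability $\theta(-1)$, and returns at the next step. The sum of the two predictions increases by $2\lambda$ at each return and is otherwise constant. By the law of large numbers, the limit at $1/2$ is $2t\theta(-1)/(1+\theta(-1))$. This differs from the flow, since $\theta(-1)>\theta(u_*)$.
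\end{example}

Two questions remain open here. Theorem~\ref{thm:convex} is proved for finite samples only, and we do not know whether it extends to population distributions that violate \eqref{A2}. Also, the dimension $p$ in Theorem~\ref{thm:sharp} grows with $d$ and $K$, and we have not determined the smallest possible one.

\section{Proofs related to Section~\ref{sec:framework}}\label{sec:proofs1}

\begin{proof}[Proof of Lemma~\ref{lem:rkhs}]
A score is the squared norm of an orthogonal projection of $r$, so $|\Delta_r-\Delta_s|\le\|r-s\|(\|r\|+\|s\|)$. Each of the $m$ factors in \eqref{eq:density} lies in $(0,K]$. When $r$ is replaced by $s$, its logarithm changes by at most $2\beta\sup|\Delta_r-\Delta_s|$. This proves i).

Let $E_r$ be the space of functions $\gamma(\xi,A)$ with $\|\gamma\|^2_{E_r}=\int\sum_{A\in\pi(\xi)}\gamma(\xi,A)^2Q_r(\rmd\xi)<\infty$, and set
\[
J_r\gamma(z)=\int\sum_{A\in\pi(\xi)}\gamma(\xi,A)\alpha(A)\1_A(z)\,Q_r(\rmd\xi).
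\]
By the description of an RKHS through a feature map \citep[Theorem~4.21]{SC08}, $J_r$ maps $E_r$ onto $\HH_r$ and is an isometry on $(\ker J_r)^\perp$. We have $J_r(1/\alpha)=1$, and $\|J_r\gamma\|\le\|\gamma\|_{E_r}$ by Jensen's inequality. Moreover, $J_r\gamma=J_s(\gamma q_r/q_s)$ and $\|\gamma q_r/q_s\|^2_{E_s}\le e^\eta\|\gamma\|_{E_r}^2$. This proves ii).

Put $Sr(\xi,A)=\alpha(A)\P[r\1_A]$, so that $\sum_ASr(\xi,A)^2\le\|r\|^2$ and $\bT(r)=J_rSr$. Fubini's theorem gives $\langle Sr,\gamma\rangle_{E_r}=\langle r,J_r\gamma\rangle$. Hence $Sr$ is orthogonal to $\ker J_r$, and \eqref{eq:riesz} follows. Finally, $\bT(r)=J_0(q_rSr)$, so
\[
\|\bT(r)-\bT(s)\|_\HH\le K^m\|r-s\|+\|s\|\sup|q_r-q_s|\le K^m\big(\|r-s\|+\eta\|s\|\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\emph{Proof of i).} Let $t>0$ be a time at which $F$ and $R\circ F$ are differentiable, and let $s\in\RR(F_t)$. The function $u\mapsto R(F_u)+\langle s,F_u\rangle$ is minimal at $t$, which gives \eqref{eq:chain}. The energy identity follows from \eqref{eq:riesz} on taking $s=r_t$.

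\emph{Proof of ii).} Write $R(F)=\sum_x\P(\{x\})\varphi_x(F(x))$, where $x$ runs over the distinct sample points and each $\varphi_x$ is convex and bounded below. Then
\begin{equation}\label{eq:separable}
r\in\RR(F)\iff-r(x)\in\partial\varphi_x(F(x))\ \text{ for every sample point }x.
\end{equation}
The condition $R(F)\le R(F_0)$ confines $F(x)$ to a sublevel interval of $\varphi_x$. If this interval has a right endpoint, the right derivative there bounds the subgradients from above. Otherwise $\varphi_x$ is nonincreasing, and $0$ is an upper bound. The lower bound is symmetric, so $B_0<\infty$. The last claim follows from i).

\emph{Proof of iii).} Fix $\eps>0$. The thresholds have atomless laws under $Q_0$. We can therefore cover $[0,1]^p$ by finitely many cubes, each of which meets several leaves with $Q_0$-probability at most $\eps$. For $z,z'$ in one cube and $G\in\HH$, the bound $\alpha^2\le n$ gives $|G(z)-G(z')|^2\le2n\eps\|G\|^2_\HH$. This controls the oscillation of $F_t$ for $0\le t\le T$.

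Given the past, each tree cuts a given cube with probability at most $K^m\eps$. So the number of the first $\lfloor T/\lambda\rfloor$ trees that cut it is at most $TK^m\eps/\lambda+O_{\mathbb P}(\lambda^{-1/2})$. With probability tending to one, the iterates are bounded at the sample points by a constant, and so are the leaf values. The oscillation of $\hat F_k^\lambda-F_0$ on each cube is then at most $C\eps+o_{\mathbb P}(1)$, uniformly in $k\le T/\lambda$. Convergence at one point of each cube concludes the proof.
\end{proof}

\section{Proofs related to Section~\ref{sec:results}}\label{sec:proofs2}

Throughout this section, $X(F)=\bT(r_F)$.

\subsection{Losses satisfying the Osgood condition}

\begin{proof}[Proof of Theorem~\ref{thm:osgood}]
Concavity gives $\omega(s)\le\omega(\delta)(1+s/\delta)$ for all $s\ge0$ and $\delta>0$. Taking $\delta=\|F-G\|$ yields $\|r_F-r_G\|\le2\omega(\|F-G\|)$. Therefore
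\[
0\le R(F+G)-R(F)+\langle r_F,G\rangle\le\langle r_F-r_{F+G},G\rangle\le2\omega(\|G\|)\|G\|,
\]
and $R$ is continuously differentiable. Lemma~\ref{lem:rkhs} gives the continuity of the metric. It also gives, on each ball $\mathcal B$ of $L^2$,
\begin{equation}\label{eq:modulus}
\|X(F)-X(G)\|\le\|X(F)-X(G)\|_\HH\le C_{\mathcal B}\,\omega(\|F-G\|).
\end{equation}

\emph{Stability.} Call a measurable path $Y:[0,T]\to\mathcal B$ an $\eps$-solution if $\|Y_t-F_0-\int_0^tX(Y_s)\rmd s\|\le\eps$ for all $t\le T$. For two such paths, put
\[
u(t)=2\eps+C_{\mathcal B}\int_0^t\omega(\|Y_s-\tilde Y_s\|)\,\rmd s.
\]
Then $\|Y_t-\tilde Y_t\|\le u(t)$ and $u'\le C_{\mathcal B}\omega(u)$, so $\int_{2\eps}^{u(T)}\rmd s/\omega(s)\le C_{\mathcal B}T$. By \eqref{A2},
\begin{equation}\label{eq:stability}
\sup_{t\le T}\|Y_t-\tilde Y_t\|\le\delta(\eps),
\end{equation}
where $\delta(\eps)$ does not depend on the paths and tends to $0$ with $\eps$.

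\emph{Existence and uniqueness.} By \eqref{A1}, both $\|X(F)\|$ and $\|\T_\xi r_F\|$ are at most $C(1+\|F\|)$. By Gronwall's lemma, one ball $\mathcal B$ contains, up to time $T$, all solutions, all Euler schemes for $X$ and all boosting sequences. The piecewise constant Euler scheme with step $\lambda$ is an $O(\lambda)$-solution. By \eqref{eq:stability}, these schemes converge uniformly to a solution in $L^2$, and this solution is unique. By \eqref{eq:modulus}, the formula $F_0+\int_0^tX(F_s)\rmd s$ lifts it to a $C^1$ path in $\HH$, and no other lift solves \eqref{eq:flow}.

\emph{Convergence.} Write $\hat F_k^\lambda=F_0+\lambda\sum_{j<k}X(\hat F_j^\lambda)+M_k$. The martingale $M$ has increments of norm $O(\lambda)$ in $L^2$. Doob's inequality gives $\max_{k\le T/\lambda}\|M_k\|=O_{\mathbb P}(\sqrt\lambda)$, and \eqref{eq:stability} gives convergence in $L^2$. By \eqref{eq:modulus}, the drift term then converges in $\HH$, hence at each $z\in D$. Finally,
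\[
\int(\T_\xi r(z))^2Q_r(\rmd\xi)\le K^m\|r\|^2k_0(z,z),
\]
so $\max_{k\le T/\lambda}|M_k(z)|=O_{\mathbb P}(\sqrt\lambda)$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $b=|c|+1+2^dLT$. Let $\mathcal F$ be the class of finite sums $\sum_jb_j\1_{A_j}$ over hyperrectangles, with $\sum_j|b_j|\le b$. With probability tending to one, the iterates belong to $\mathcal F$ up to time $T$. We first show that
\[
\eps_n:=\sup_A|(\P_n-\P)(A)|+\sup_{F\in\mathcal F,\,A}\big|(\P_n-\P)[\partial_1\ell(F(x),y)\1_A(x)]\big|\longrightarrow0
\]
outer almost surely. It suffices to cover both classes by finitely many brackets of arbitrarily small $L^1(\P)$ width \citep[Theorem~2.4.1]{VW96}.

Partition each axis into finitely many points and open intervals, the latter having marginal mass at most $\eps/(2p)$. Each hyperrectangle $A$ lies between two unions $A^-\subset A^+$ of cells of the product grid, with $\P(A^+\setminus A^-)\le\eps$. In $F\in\mathcal F$, replace each $A_j$ by $A_j^-$ or $A_j^+$ according to the sign of $b_j$, and round the resulting functions outwards to multiples of $\eps$. This gives $F^-\le F\le F^+$, with $F^\pm$ in a finite set and $\P[F^+-F^-]\le(b+2)\eps$. Since $L+\partial_1\ell$ is nonnegative and nondecreasing in $z$, the functions $(L+\partial_1\ell(F^\pm(x),y))\1_{A^\pm}(x)$ bracket $(L+\partial_1\ell(F(x),y))\1_A(x)$. By \eqref{A2} and Jensen's inequality, the width is at most $\omega((b+2)\eps)+2L\eps$. Thus $\eps_n\to0$.

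Let $X_n(F)$ be the mean tree built from $\P_n$ at $F\in\mathcal F$. The function $(s,a)\mapsto s^2/a$ is Lipschitz on the cone $|s|\le La$. So the empirical and population scores differ by $O(\eps_n)$, and so do the densities \eqref{eq:density}. The two values $s_n/a_n$ and $s/a$ on a leaf of population mass $a$ are bounded by $L$ and satisfy
\[
a\,|s_n/a_n-s/a|\le|s_n-s|+L|a_n-a|.
\]
Hence $\sup_{F\in\mathcal F}\|X_n(F)-X(F)\|=O(\sqrt{\eps_n})$ in $L^2(\P)$. Given the sample, the martingale part of the algorithm has increments bounded by $2L\lambda_n$. The interpolated algorithm is therefore an $\eps$-solution for $X$, with
\[
\eps=|c_n-c|+O(\sqrt{\eps_n})+O_{\mathbb P}(\sqrt{\lambda_n}),
\]
and \eqref{eq:stability} applies.
\end{proof}

\subsection{Losses violating the Osgood condition}

The counterexample rests on a configuration in which increasing the residual at a point decreases the forest at that point. Fix $d,K\ge2$, and set $s=1/(4d+1)$ and $p=16Kd/s$. Write $(x^1,x^2,x^3)$ for the point of $\{0,1\}^p$ whose last $p-2$ coordinates all equal $x^3$. Give mass $1/5$ to each of the following points, and define $r^*$ on them:
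\[
\begin{array}{c|ccccc}
x&o=(0,0,0)&a=(0,1,1)&a'=(1,0,1)&b=(1,0,0)&b'=(0,1,0)\\\hline
r^*(x)&0&1&-1&s&-s
\end{array}
\]
Let $\sigma$ exchange the first two coordinates, and put $(\Sigma r)(x)=-r(\sigma x)$. Then $\Sigma r^*=r^*$ and $\bT(\Sigma r)=\Sigma\bT(r)$. On a finite design, $\bT$ is a smooth function of $r$, because there are finitely many ways to partition the points. Let $\partial$ denote the derivative with respect to $r(o)$.

\begin{lemma}\label{lem:negative}
There is $\beta_0>0$ such that $\partial\bT(r)(o)<0$ at $r=\gamma r^*$, whenever $\gamma>0$ and $\beta\gamma^2\ge\beta_0$.
\end{lemma}

\begin{proof}
The scores are quadratic in $r$, so the derivative depends on $(\beta,\gamma)$ only through $\beta\gamma^2$. Take $\gamma=1$.

Let $C_l$ be the set of design points in the cell of depth $l$ that contains $o$. Whatever its threshold, a proposal divides $C_l$ according to $x^1$, $x^2$ or $x^3$. These three types have probabilities $1/p$, $1/p$ and $1-2/p$. Thus $(C_l)$ is a Markov chain, with transition probabilities $p_r(C,C')$, and $\bT(r)(o)$ is the expected mean of $r$ over $C_d$. Let $W_k(C)$ be the expected mean of $r^*$ after $k$ steps started from $C$. At $r^*$,
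\begin{equation}\label{eq:derivative}
\partial\bT(r)(o)=\E\frac1{|C_d|}+\sum_{l=0}^{d-1}\E\sum_{C'}\partial p_r(C_l,C')\,W_{d-1-l}(C').
\end{equation}
Up to the symmetry $\sigma$, the states other than the absorbing state $\{o\}$ are listed below. Each entry gives the next state and five times the score.
\[
\begin{array}{c|ccc}
C&\text{type }1&\text{type }2&\text{type }3\\\hline
C_0&\{o,a,b'\},\ \frac56(1-s)^2&\{o,a',b\},\ \frac56(1-s)^2&\{o,b,b'\},\ 0\\[2pt]
\{o,b,b'\}&\{o,b'\},\ \frac32s^2&\{o,b\},\ \frac32s^2&\{o,b,b'\},\ 0\\[2pt]
\{o,a,b'\}&\{o,a,b'\},\ \frac13(1-s)^2&\{o\},\ \frac12(1-s)^2&\{o,b'\},\ 1+\frac12s^2\\[2pt]
\{o,b'\}&\{o,b'\},\ \frac12s^2&\{o\},\ s^2&\{o,b'\},\ \frac12s^2
\end{array}
\]
In the last two rows, different next states have different scores. For these rows, $\partial p_r(C,C')\to0$ exponentially fast as $\beta\to\infty$.

Consider one of the first two rows. Let $C^1$ be the next state for type $1$, and let $\mu$ be the mean of $r^*$ over $C^1$. Put $\chi=1,-1,0$ for types $1,2,3$. The derivative of the score of a proposal is $\frac25\mu\chi$. By symmetry, the value of $W_k$ at its next state is $W_k(C^1)\chi$. Differentiating the softmax weights gives
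\[
\sum_{C'}\partial p_r(C,C')W_k(C')=\tfrac25\,\beta\,\mu\,W_k(C^1)\,\E[\operatorname{Var}\chi],
\]
where the variance refers to the softmax choice among the $K$ proposals. Let $n_j$ be the number of proposals of type $j$. As $\beta\to\infty$, in both rows, $\E[\operatorname{Var}\chi]$ tends to $\nu=\E[4n_1n_2/(n_1+n_2)^2]$. This is positive because $K\ge2$.

The first row occurs only for $l=0$, and there $\mu=(1-s)/3$. With probability at least $1-2K(d-1)/p\ge1-s/8$, all proposals in the remaining $d-1\ge1$ steps have type $3$. The chain then goes from $\{o,a,b'\}$ to $\{o,b'\}$, where the mean is $-s/2$. All means are at most $1$, so $W_{d-1}(\{o,a,b'\})\le-s/4$. In the second row, $|\mu|=s/2$ and $|W_k(C^1)|\le s/2$. Therefore \eqref{eq:derivative} gives
\[
\limsup_{\beta\to\infty}\frac{\partial\bT(r)(o)}\beta\le\frac{2\nu}5\Big(-\frac{(1-s)s}{12}+\frac{(d-1)s^2}4\Big)=-\frac{\nu s}{30}\big(1-(3d-2)s\big)<0.\qedhere
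\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Under (a), we have $g(0+)=0$, and $g$ is subadditive on $[0,\infty)$. So $|g(u)-g(u')|\le2g(|u-u'|)$ and $|g(u)|\le g(1)(1+|u|)$. Theorem~\ref{thm:osgood} then gives (b) and (c). It remains to prove i) and ii) when (a) fails.

\medskip\noindent\textbf{Step 1: the sample.}
Choose $y_0>0$ such that $\gamma=g(y_0)$ satisfies $\beta\gamma^2\ge\beta_0$. By Lemma~\ref{lem:negative}, there are $c>0$ and a closed ball $\mathcal B$ around $\gamma r^*$, for the supremum norm, on which
\begin{equation}\label{eq:ball}
\partial\bT(r)(o)\le-c,\qquad\tfrac13\big(r(o)+r(a)+r(b')\big)\ge c.
\end{equation}
Let $N$ be an odd multiple of $4d+1$ such that $\gamma/N$ is smaller than the radius of $\mathcal B$. Place $N$ observations at each of the five points. At $x\ne o$, a proportion $(1+r^*(x))/2$ of the responses equal $y_0$, and the others equal $-y_0$. At $o$, one response is $0$, and the others are divided equally between $y_0$ and $-y_0$.

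The sample is invariant under $(x,y)\mapsto(\sigma x,-y)$, so $r_{\Sigma F}=\Sigma r_F$. Its only optimal constant is $0$, because $\rho(y_0-z)+\rho(y_0+z)\ge2\rho(y_0)$, and $\rho(z)>\rho(0)$ for $z\ne0$.

For a function $F$ on the five points, put
\[
v=v(F)=F(o),\qquad w=w(F)=\big(F(a)+F(a'),\,F(b)+F(b')\big).
\]
Both vanish exactly when $\Sigma F=F$. We have $r_F(o)=-h(v)$, where
\[
h(v)=\frac{g(v)}N+\frac{N-1}{2N}\big(g(y_0+v)-g(y_0-v)\big).
\]
The function $h$ is odd and nondecreasing, with $h(0+)\le\gamma/N$ and $h\ge g/N$ on $(0,\infty)$. Since (a) fails,
\begin{equation}\label{eq:superlinear}
\frac v{h(v)}\le\int_0^v\frac{\rmd u}{h(u)}\longrightarrow0\quad\text{as }v\downarrow0.
\end{equation}
At $x\ne o$, the function $\psi(x,\cdot)$ is Lipschitz near $0$ and equals $\gamma r^*(x)$ at $0$. Hence $r_F\in\mathcal B$ for all $F$ in $U=\{\|F\|_\infty\le\delta\}$, if $\delta\le y_0/2$ is small enough.

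For $F\in U$, let $\bar r=(r_F+\Sigma r_F)/2\in\mathcal B$. The difference $r_F-\bar r$ equals $-h(v)$ at $o$ and is $O(|w|)$ elsewhere. The forest $\bT(\bar r)$ is $\Sigma$-invariant. Write $X_v=v(X(F))$ and $X_w=w(X(F))$. The mean value theorem and \eqref{eq:ball} give a constant $C$ such that, on $U$,
\begin{equation}\label{eq:drift}
\sgn(v)X_v\ge c|h(v)|-C|w|,\qquad|X_v|+|X_w|\le C\big(|h(v)|+|w|\big).
\end{equation}
Put $C_1=1+2C/c$. By \eqref{eq:superlinear}, we can decrease $\delta$ so that $CC_1v\le ch(v)/2$ on $(0,\delta]$. Finally, fix $T>0$ with
\[
T\sup_{r\in\mathcal B}\|r\|_\infty<\delta/2,\qquad CT\le1/2,\qquad4C^2T\le c.
\]
Solutions of $F'=X(F)$ and boosting sequences that start from $\|F_0\|_\infty\le\delta/2$ then remain in $U$ up to time $T$.

\medskip\noindent\textbf{Step 2: several solutions.}
It suffices to solve $F'=X(F)$ at the five points, since \eqref{eq:flow} then defines the path in $\HH$. On the $\Sigma$-invariant part of $U$, the field $X$ is Lipschitz and takes $\Sigma$-invariant values. This gives a solution started from $0$ with $v_t\equiv0$.

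The field is also locally Lipschitz on $U\cap\{v>0\}$. Start it from $\eta\1_{\{o\}}$, with $0<\eta\le\delta/2$. As long as $|w|\le C_1v$, we get from \eqref{eq:drift}
\[
v'\ge\tfrac c2h(v),\qquad|w'|\le\big(C+\tfrac c2\big)h(v)\le C_1v'.
\]
Thus $|w_t|\le C_1(v_t-\eta)$, so the condition persists up to time $T$, and $\int_\eta^{v_t}\rmd u/h(u)\ge ct/2$. By the Arzel\`a--Ascoli theorem, these paths converge uniformly along a sequence $\eta\to0$. The limit starts from $0$ and satisfies $\int_0^{v_t}\rmd u/h(u)\ge ct/2$. Hence $v_t>0$ for $t>0$. Since $X$ is continuous on $U\cap\{v>0\}$, the limit is a solution by dominated convergence. This proves i).

\medskip\noindent\textbf{Step 3: two inequalities for the algorithm.}
Let $v_k,w_k$ correspond to $\hat F_k^\lambda$, and put
\[
k_1=\lfloor T/(2\lambda)\rfloor,\qquad k_2=\lfloor T/\lambda\rfloor,\qquad I_k=\lambda\sum_{j<k}|h(v_j)|.
\]
Consider the martingale parts of $v_k$, of $w_k$ and of $\sum_{j<k}\sgn(v_j)(v_{j+1}-v_j)$. Let $Z$ be the sum of their maximal norms over $k\le k_2$. Their increments are $O(\lambda)$, so $Z=O_{\mathbb P}(\sqrt\lambda)$. The second inequality in \eqref{eq:drift}, with $CT\le1/2$, gives
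\begin{equation}\label{eq:upper}
\max_{j\le k}\big(|v_j|+|w_j|\big)\le2(CI_k+Z),\qquad k\le k_2.
\end{equation}
Summing $|v_{j+1}|-|v_j|\ge\sgn(v_j)(v_{j+1}-v_j)$ and using the first inequality in \eqref{eq:drift}, we obtain
\begin{equation}\label{eq:lower}
|v_k|\ge cI_k-2CT(CI_k+Z)-Z\ge\tfrac c2I_k-2Z,\qquad k\le k_2.
\end{equation}

\medskip\noindent\textbf{Step 4: $I_{k_1}/\sqrt\lambda\to\infty$ in probability.}
Fix $\Gamma>0$, and consider the stopping time
\[
\tau=\min\{k:\ \max(|v_k|,|w_k|,I_{k+1})>\Gamma\sqrt\lambda\}\wedge k_1.
\]
By \eqref{eq:upper} and the tightness of $Z/\sqrt\lambda$, it suffices to prove that $\mathbb P(\tau=k_1)\to0$ for every $\Gamma$. By \eqref{eq:superlinear}, $|v_j|=o(1)|h(v_j)|$ uniformly for $j<\tau$. This gives the deterministic bounds
\begin{equation}\label{eq:small}
\lambda\sum_{j<\tau}|v_j|=o(\sqrt\lambda),\qquad\lambda\sum_{j<\tau}v_j^2=o(\lambda).
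\end{equation}
For $k\le\tau$, expand
\[
v_k^2=2\sum_{j<k}v_j(v_{j+1}-v_j)+\sum_{j<k}(v_{j+1}-v_j)^2.
\]
By \eqref{eq:drift} and \eqref{eq:small}, the drift of the first term is at least $-2C\lambda\sum_{j<\tau}|v_j||w_j|=-o(\lambda)$. Its stopped martingale part has variance $O(\lambda^2\,\E\sum_{j<\tau}v_j^2)=o(\lambda^2)$.

The densities $q_r$ are bounded below for $r\in\mathcal B$. So, with conditional probability bounded below, a tree splits only on the first coordinate. The leaf of $o$ is then $\{o,a,b'\}$, and $v_{j+1}-v_j\ge c\lambda$ by \eqref{eq:ball}. Thus $(v_{j+1}-v_j)^2$ has conditional mean at least $c'\lambda^2$, for some $c'>0$. The martingale part of the second term is $O_{\mathbb P}(\lambda^{3/2})$. Altogether, by Doob's inequality,
\[
v_k^2\ge c'\lambda^2k-o_{\mathbb P}(\lambda)\quad\text{uniformly in }k\le\tau.
\]
On $\{\tau=k_1\}$, summation gives $\lambda\sum_{k<\tau}v_k^2\ge c'\lambda T^2/8-o_{\mathbb P}(\lambda)$. In view of \eqref{eq:small}, the probability of this event tends to $0$.

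\medskip\noindent\textbf{Step 5: escape.}
Put $J_k=cI_k/4$. By Step 4, $J_{k_1}\ge\max(2Z,\sqrt\lambda)$ with probability tending to one. On this event, \eqref{eq:lower} gives, for $k_1\le k\le k_2$,
\[
|v_k|\ge J_k,\qquad J_{k+1}\ge J_k+\tfrac14c\lambda\,h(J_k).
\]
So $J$ spends at most $1+4x/(c\lambda h(x))$ of these steps in an interval $[x,2x)$. Sum over the $O(\log(1/\lambda))$ values $x=2^{-i}\eps$ with $i\ge1$ and $2x>\sqrt\lambda$, using $x/h(x)\le2\int_{x/2}^x\rmd u/h(u)$. The number of steps spent below $\eps$, multiplied by $\lambda$, is at most
\[
o(1)+\frac8c\int_0^\eps\frac{\rmd u}{h(u)}.
\]
Choose $\eps$ so that the second term is less than $T/4$. Then $\mathbb P(|v_{k_2}|\ge\eps)\to1$. The law of the algorithm is $\Sigma$-invariant, so $v_{k_2}$ has a symmetric law. This proves ii).
\end{proof}

\subsection{Arbitrary convex losses}

Here $\P=\P_n$, so $L^2$ has finite dimension. Let $V$ be the orthogonal complement of $\{r:\T_\xi r=0\text{ for }Q_0\text{-almost every }\xi\}$, and let $\Pi$ be the orthogonal projection onto $V$. The operator $M_0=\int\T_\xi\,Q_0(\rmd\xi)$ is symmetric and positive definite on $V$.

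\begin{lemma}\label{lem:structure}~
\begin{enumerate}[i)]
\item We have $Q_r=Q_{\Pi r}$, and $\bT(r)=\bT(\Pi r)$ in $\HH$. As a map into $L^2$, $\bT$ is smooth and takes its values in $V$.
\item For every $\eps>0$ there is $c>0$, depending only on $\eps$, the design, $d$ and $K$, such that $\|\mathrm D\bT(r)-M_0\|\le\eps$ whenever $\beta\|r\|^2\le c$.
\item If $d=1$ and $\beta>0$, then the function $\Psi$ in \eqref{eq:Psi} satisfies $\Psi=\Psi\circ\Pi$ and $\nabla\Psi=\bT$ in $L^2$. Its Hessian is positive definite on $V$ at every point.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u\perp V$, then $\P[u\1_A]=0$ for all leaves, hence for all cells, of $Q_0$-almost every tree. Replacing one split by an independent copy preserves $Q_0$, so the same holds for the proposed cells in \eqref{eq:density}. Adding $u$ to $r$ therefore changes neither the scores nor the leaf values. Also, $\langle\bT(r),u\rangle=\int\langle r,\T_\xi u\rangle Q_r(\rmd\xi)=0$. Smoothness holds because the sample has finitely many partitions. This proves i).

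Let $\bT_1$ be the forest with $\beta=1$. The scores are quadratic, so $\mathrm D\bT(r)=\mathrm D\bT_1(\sqrt\beta\,r)$. Since $\mathrm D\bT_1(0)=M_0$, we obtain ii).

For $d=1$, the score of $\xi$ is $\|\T_\xi r\|^2$. Differentiating \eqref{eq:Psi} gives $\nabla\Psi=\bT$, and then
\[
\langle u,\nabla^2\Psi(r)u\rangle=\int\|\T_\xi u\|^2Q_r(\rmd\xi)+2\beta\,\E\big[\operatorname{Var}\langle\T_\xi r,u\rangle\big],
\]
where the variance refers to the softmax choice. The first term is positive for $u\in V\setminus\{0\}$.
\end{proof}

Uniqueness rests on the following lemma, which is proved in the Appendix. Its hypothesis puts no bound on the size of $\eta_t$ in terms of $w_t$. This is why no regularity of the loss is needed.

\begin{lemma}\label{lem:key}
Let $M$ be symmetric and positive definite on $V$. There are $\eps_M>0$ and $C_M<\infty$ with the following property. Let $w:[a,b]\to V$ be Lipschitz, and suppose that for almost every $t$ there is $\eta_t\in L^2$ with
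\[
\eta_t(X_i)\,w_t(X_i)\ge0\quad\text{for all }i,\qquad\|w_t'+M\Pi\eta_t\|\le\eps_M\|\Pi\eta_t\|.
\]
Then $\|w_t\|\le C_M\|w_a\|$ on $[a,b]$.
\end{lemma}

To use it for stumps, we linearize $\bT$ along a solution, although $r_t$ may jump. The next lemma allows this. For quadratic $\Psi$, it is the right continuity of the velocity proved by \citet{B73}.

\begin{lemma}\label{lem:right}
Let $d=1$ and $\beta>0$. All minimizers of $\Psi$ over $\RR(F)$ have the same projection $r^\circ(F)$ on $V$. For every solution there is a set of times of full measure along which, for every $a$, we have $\Pi r_t\to r^\circ(F_a)$ as $t\downarrow a$.
\end{lemma}

\begin{proof}
The set $\RR(F)$ is nonempty, compact and convex, and $\Psi$ is strictly convex on $V$. This gives the first claim. Put $\mu(t)=\min_{\RR(F_t)}\Psi$. By \eqref{eq:chain}, for almost every $t$ we have $\langle s-r_t,\nabla\Psi(r_t)\rangle=0$ for all $s\in\RR(F_t)$. Hence $\Psi(r_t)=\mu(t)$ almost everywhere.

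Let $a<b$ be arbitrary, and let $s$ minimize $\Psi$ over $\RR(F_a)$. The convexity of $\Psi$, then \eqref{eq:chain}, and then the definition of $\RR(F_a)$ give
\begin{align*}
\int_a^b\big(\Psi(r_t)-\mu(a)\big)\rmd t&\le\int_a^b\langle r_t-s,F_t'\rangle\,\rmd t\\
&=R(F_a)-R(F_b)-\langle s,F_b-F_a\rangle\le0.
\end{align*}
So the average $A_b(a)=(b-a)^{-1}\int_a^b\Psi(r_t)\rmd t$ is at most $\mu(a)$. For almost every $a<b$, its derivative in $a$ is $(A_b(a)-\mu(a))/(b-a)\le0$. Thus $A_b$ is nonincreasing. If $b$ is a Lebesgue point of $t\mapsto\Psi(r_t)$, it follows that
\[
\Psi(r_b)\le A_b(a)\le\mu(a)\quad\text{for every }a<b.
\]
Let $b\downarrow a$ along Lebesgue points with $r_b\in\RR(F_b)$. The map $\RR$ is locally bounded and has a closed graph. So $r_b$ stays bounded, and each cluster point belongs to $\RR(F_a)$ and minimizes $\Psi$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
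Let $c_*$ be the constant of Lemma~\ref{lem:structure}~ii), for some $\eps$ smaller than both $\eps_{M_0}$ and the least eigenvalue of $M_0$ on $V$. There are two cases: either $\beta B_0^2<c_*$, or $d=1$ and $\beta>0$. Fix $B>B_0$, with $\beta B^2<c_*$ in the first case. In both cases, Lemma~\ref{lem:structure} gives $c>0$ such that
\begin{equation}\label{eq:monotone}
\langle r-s,\bT(r)-\bT(s)\rangle\ge c\|\Pi(r-s)\|^2,\qquad\|r\|,\|s\|\le B.
\end{equation}

\medskip\noindent\textbf{Step 1: uniqueness.}
Let $F$ and $G$ be solutions, with residuals $r$ and $s$, that agree up to time $a$. In the first case, put $M=M_0$. In the second, let $M$ be the restriction of $\nabla^2\Psi(r^\circ(F_a))$ to $V$. There is $b>a$ such that, almost everywhere on $[a,b]$,
\[
\|\bT(r_t)-\bT(s_t)-M\Pi(r_t-s_t)\|\le\eps_M\|\Pi(r_t-s_t)\|.
\]
In the first case this follows from the choice of $c_*$. In the second it follows from Lemma~\ref{lem:right}, since $\Pi r_t$ and $\Pi s_t$ both tend to $r^\circ(F_a)$.

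Put $w_t=F_t-G_t\in V$ and $\eta_t=s_t-r_t$. By \eqref{eq:separable} and the monotonicity of subdifferentials, $\eta_t(X_i)w_t(X_i)\ge0$ for all $i$. Lemma~\ref{lem:key} gives $w=0$ in $L^2$ on $[a,b]$. Then \eqref{eq:monotone} gives $\Pi r_t=\Pi s_t$ almost everywhere, so $F=G$ in $\HH$ on $[a,b]$. By continuity, the two solutions agree wherever both are defined.

\medskip\noindent\textbf{Step 2: compactness of the algorithm.}
Fix $T$ and an admissible smoothing. Let $R^\lambda$ be its risk and $r_F^\lambda$ its residual. We use two facts on pointwise convergent finite convex functions in finite dimension \citep[Theorems~10.8 and~24.5]{R70}. First, $R^\lambda\to R$ uniformly on bounded sets. Second, if $F^\lambda\to F$, then $\dist(r^\lambda_{F^\lambda},\RR(F))\to0$. The set
\[
\mathcal C=\{F\in L^2:\ R(F)\le R(F_0),\ \|F-F_0\|\le BT\}
\]
is compact. So there is $\delta>0$ such that $\|r_F^\lambda\|\le B$ when $\dist(F,\mathcal C)\le\delta$ and $\lambda$ is small.

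Let $\kappa$ be the first $k$ with $\dist(\hat F_k^\lambda,\mathcal C)>\delta$, capped at $\lfloor T/\lambda\rfloor$. Write $r_k$ for the residual used at step $k$, and $D_k=\T_{\xi_{k+1}}r_k-\bT(r_k)$. Fix $z\in[0,1]^p$. The martingales
\[
\lambda\sum_{j<k\wedge\kappa}D_j,\qquad\lambda\sum_{j<k\wedge\kappa}D_j(z),\qquad\lambda\sum_{j<k\wedge\kappa}\langle r_j,D_j\rangle
\]
have increments $O(\lambda)$, so their maximal norms are $O_{\mathbb P}(\sqrt\lambda)$. Realize the algorithms on one probability space. Every sequence $\lambda\to0$ has a subsequence along which these maxima tend to $0$ almost surely. Fix such a subsequence and such an outcome.

Put $F_t^\lambda=\hat F^\lambda_{\lfloor t/\lambda\rfloor\wedge\kappa}$ and $u_t^\lambda=r_{\lfloor t/\lambda\rfloor}\1_{\{t<\lambda\kappa\}}$. From any further subsequence we can extract one along which $\lambda\kappa\to\tau$, $F^\lambda\to F$ uniformly in $L^2$, and
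\[
u^\lambda\rightharpoonup u,\qquad\bT(u^\lambda)\rightharpoonup\chi\qquad\text{weakly in }L^2([0,T];L^2).
\]
Then $F_t=F_0+\int_0^t\chi_s\rmd s$ and $\|u_t\|\le B$, and both $u$ and $\chi$ vanish after $\tau$. Moreover, $u_t\in\RR(F_t)$ for almost every $t<\tau$. To see this, integrate $R^\lambda(G)\ge R^\lambda(F_t^\lambda)-\langle u_t^\lambda,G-F_t^\lambda\rangle$ over compact subintervals of $[0,\tau)$, and pass to the limit for $G$ in a countable dense set.

\medskip\noindent\textbf{Step 3: identification of the limit.}
By convexity and \eqref{eq:smoothing}, uniformly in $j<\kappa$,
\[
R^\lambda(\hat F_j^\lambda)-R^\lambda(\hat F^\lambda_{j+1})\ge\langle r_{j+1},\hat F^\lambda_{j+1}-\hat F_j^\lambda\rangle=\lambda\langle r_j,\T_{\xi_{j+1}}r_j\rangle+o(\lambda).
\]
Summing over $j$ and using \eqref{eq:chain}, we find
\[
\limsup\int_0^T\langle u^\lambda_t,\bT(u^\lambda_t)\rangle\,\rmd t\le R(F_0)-R(F_\tau)=\int_0^T\langle u_t,\chi_t\rangle\,\rmd t.
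\]
Consequently, $\limsup\int_0^T\langle u_t^\lambda-u_t,\bT(u_t^\lambda)-\bT(u_t)\rangle\rmd t\le0$. By \eqref{eq:monotone}, $\Pi u^\lambda\to\Pi u$ strongly. Lemmas~\ref{lem:rkhs} and~\ref{lem:structure} then give $\bT(u^\lambda)\to\bT(u)$ in $L^2([0,T];\HH)$. Thus $F_t=F_0+\int_0^t\bT(u_s)\rmd s$ defines a solution on $[0,\tau]$, and $F^\lambda_t(z)\to F_t(z)$ uniformly in $t$.

By Lemma~\ref{lem:basic}, $F_\tau\in\mathcal C$. Hence $\dist(\hat F_\kappa^\lambda,\mathcal C)\to0$, so that eventually $\kappa=\lfloor T/\lambda\rfloor$, and $\tau=T$. This proves existence on $[0,T]$. By Step 1, the limit depends neither on the outcome nor on the extracted subsequences. The convergence therefore holds in probability. Since $T$ is arbitrary, the proof is complete.
\end{proof}

\appendix
\section{An auxiliary lemma on hyperplane arrangements}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Reduction.} Equip $V$ with the inner product $[u,v]=\langle M^{-1}u,v\rangle$ and its norm $|\cdot|$. Below, orthogonality, distances and the projections $P_L$ refer to this inner product. Let $N=\dim V$.

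Let $(a_i)$ be the nonzero vectors $M\Pi\1_{\{x\}}$, normalized to length one, where $x$ runs over the distinct sample points. For $w\in V$, we have $[M\Pi\1_{\{x\}},w]=\P(\{x\})w(x)$. So the $a_i$ span $V$, and at almost every time
\begin{equation}\label{eq:reduced}
w'=-\sum_ic_ia_i+f,\qquad c_i[a_i,w]\ge0,
\end{equation}
where $f=w'+M\Pi\eta$. We have $\|\Pi\eta\|\le C(|w'|+|f|)$, with $C$ depending only on $M$. Given any $\eps'>0$, we can therefore choose $\eps_M$ so that $|f|\le\eps'|w'|$.

\emph{The Lyapunov function.} Call \emph{flat} any intersection of hyperplanes $a_i^\perp$. There are finitely many flats, and they include $V$ and $\{0\}$. Let $4\theta\in(0,1]$ be the smallest nonzero value of $|P_La_i|$ over all flats $L$ and all $i$. If $a_i\not\perp L$, then $L'=L\cap a_i^\perp$ is a flat of dimension $\dim L-1$, and
\begin{equation}\label{eq:angle}
\dist(w,L')\le\dist(w,L)+\frac{|[a_i,P_Lw]|}{|P_La_i|}\le\frac{\dist(w,L)+|[a_i,w]|}{2\theta}.
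\end{equation}
With $\kappa=\theta^{2N}/4$, define
\[
e_k(w)=\min_{L\text{ flat},\ \dim L\le k}\theta^{k-\dim L}\dist(w,L),\qquad\Lambda(w)=\sum_{k=0}^N\kappa^ke_k(w).
\]
These functions are Lipschitz. They satisfy $e_0=|w|$, $e_k\le\theta e_{k-1}$ and $e_N=0$, so $|w|\le\Lambda(w)\le2|w|$.

Let $L_k$ attain the minimum in $e_k(w)$. We claim that
\begin{equation}\label{eq:claim}
a_i\not\perp L_k\quad\Longrightarrow\quad k\ge1\ \text{ and }\ |[a_i,w]|\ge\theta\,e_{k-1}(w).
\end{equation}
Indeed, $L_0=\{0\}$, so $k\ge1$. With $L'=L_k\cap a_i^\perp$, minimality gives $\dist(w,L_k)\le\theta\dist(w,L')$. Then \eqref{eq:angle} gives $|[a_i,w]|\ge\theta\dist(w,L')$. Since $\dim L'\le k-1$, this is at least $\theta e_{k-1}(w)$.

\emph{Its derivative.} At almost every time $t$, \eqref{eq:reduced} holds and the functions $w_t$, $\dist(w_t,L)$ and $e_k(w_t)$ are all differentiable. At almost every time, we also have $[a_i,w_t']=0$ for each $i$ such that $[a_i,w_t]=0$. Fix an interior time with these properties, and minimizers $L_k$ for $w=w_t$.

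The function $u\mapsto\theta^{k-\dim L_k}\dist(w_u,L_k)-e_k(w_u)$ is nonnegative and vanishes at $t$, so its derivative vanishes there. Likewise, the derivative of $e_k(w_u)$ vanishes at $t$ if $e_k(w)=0$. Hence $\frac{\rmd}{\rmd t}e_k(w_t)=[n_k,w']$, where
\[
n_k=\theta^{2(k-\dim L_k)}\,\frac{w-P_{L_k}w}{e_k(w)}\ \text{ if }e_k(w)>0,\qquad n_k=0\ \text{ otherwise}.
\]
Note that $|n_k|\le1$. We now bound $\sum_k\kappa^kc_i[n_k,a_i]$ from below, for each $i$.

Suppose first that $[a_i,w]=0$. If $a_i\perp L_k$, then $[n_k,a_i]=0$. Otherwise \eqref{eq:claim} gives $e_{k-1}(w)=0$, so $n_k=0$. The sum is therefore zero.

Suppose next that $[a_i,w]\ne0$. Since $w\in L_N$, there is a first index $k\ge1$ such that $a_i\not\perp L_k$. For $l<k$, we have $a_i\perp L_l$. Thus $w\notin L_l$, and
\[
c_i[n_l,a_i]=\theta^{2(l-\dim L_l)}\frac{|c_i|\,|[a_i,w]|}{e_l(w)}\ge0.
\]
For $l=k-1$, this is at least $\theta^{2N}|c_i|=4\kappa|c_i|$, by \eqref{eq:claim}. For $l\ge k$, we have $c_i[n_l,a_i]\ge-|c_i|$. The sum is therefore at least $(4\kappa^k-2\kappa^k)|c_i|\ge\kappa^N|c_i|$.

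Let $S$ be the sum of the $|c_i|$ over the indices with $[a_i,w]\ne0$. We have shown that $\frac{\rmd}{\rmd t}\Lambda(w_t)\le-\kappa^NS+2|f|$. For the other indices, $[a_i,w']=0$. Taking the inner product of \eqref{eq:reduced} with $w'$ thus gives $|w'|\le S+|f|$. Consequently,
\[
\frac{\rmd}{\rmd t}\Lambda(w_t)\le-\kappa^N|w'|+3|f|.
\]
With $\eps'=\kappa^N/3$, the function $t\mapsto\Lambda(w_t)$ is nonincreasing. Hence $|w_t|\le2|w_a|$, and the lemma follows from the equivalence of norms on $V$.
\end{proof}

\end{document}
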